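\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\vmax}{v_{\rm max}}
\newcommand{\amax}{a_{\rm max}}
\newcommand{\kd}{k_{\rm d}}

\title{\LARGE \bf
On the Compatibility of Pairwise Safety Measures: \\
Sharp Clearances for Time to Conflict and Braking Distance
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A distance constraint between two vehicles is turned into a control barrier function by limiting their closing speed with a class-$\K$ function of their gap.
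The linear function gives the time to conflict.
We ask which functions leave a safe velocity for a vehicle that must stay at Euclidean distance $R$ or more from arbitrarily many others, when these obey the same rule among themselves with safe distance $\rho$ and have no prescribed speed limit.
On a line, every concave function works for ${\rho \geq 2R}$.
In two or more dimensions, we prove that only the time to conflict works with ${\rho = 2R}$ for every $R$.
We also find the exact condition on $\rho$ for every concave sublinear function.
The braking distance requires ${\rho \geq 4R}$, whatever the deceleration, and bounded functions fail for every $\rho$.
Finally, we treat an acceleration-controlled vehicle that uses the time to conflict or the braking distance with positive reaction time.
Strictly above the threshold, in traffic with bounded speeds and accelerations, a safety filter stays feasible with an input bound independent of the number of vehicles.
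Strictly below it, some such traffic forces every controller to violate a closing speed limit.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Automated vehicles are usually kept apart by pairwise rules, which can be enforced with {\em control barrier functions (CBFs)}~\cite{ames2017}.
Since acceleration does not act directly on distance, the distance constraint is first extended to a limit on the closing speed~\cite{xiao2019}.
The extension involves a class-$\K$ function $\alpha$ that the designer is free to choose.
In their study of connected cruise control, Molnar, Orosz and Ames~\cite{molnar2023} observed that a linear $\alpha$ produces a familiar traffic safety measure, the {\em time to conflict}.
They treated one leader on one lane, and pointed to multiple vehicles, aircraft and ships as further applications.
With one leader, other choices of $\alpha$ certify safety equally well, for example the {\em braking distance} used in multi-robot systems~\cite{wang2017}.
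We ask whether anything singles out the time to conflict once there are many vehicles and no lane.

The difficulty with many vehicles is that their constraints may contradict each other.
The literature offers algorithms that check given CBFs for compatibility~\cite{tan2022} or compose them~\cite{breeden2022}, exact results for box constraints~\cite{cohen2025} and parallel constraint directions~\cite{mousavi2026}, and feasibility certificates for multi-robot filters~\cite{sah2026, yang2026}.
For cooperating robots, feasibility has been obtained by a common braking maneuver~\cite{wang2017} and by centralized filters with unbounded inputs~\cite{jankovic2024}.
Wu et al.~\cite[App.~A.8]{wu2026} showed that pairwise braking barriers can exhaust a fixed acceleration limit in a long chain of robots.
Particular navigation laws have also been certified among moving obstacles~\cite{matveev2014}.
To our knowledge, it has not been determined for which $\alpha$ the mutual safety of the surrounding vehicles guarantees compatibility.
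The closest mathematical results concern points without size.
These are the extension theorems for monotone maps by Minty~\cite{minty1962} and Debrunner and Flor~\cite{debrunner1964}, and for uniformly continuous maps by Gr\"unbaum and Zarantonello~\cite{grunbaum1968}.
Our sufficiency proofs build on their averaging arguments.

In this paper, a connected automated vehicle (CAV) keeps a distance $R$ from vehicles that keep a distance $\rho$ from each other, all with the same $\alpha$.
We make two contributions.
First, we analyze when a safe velocity always exists in dimension two or higher.
We characterize the concave $\alpha$ that work at the least possible value ${\rho=2R}$, and show that among all class-$\K$ functions only the linear ones do so for every $R$.
For concave sublinear $\alpha$ we give a necessary and sufficient condition on $\rho$; see Table~\ref{tab:clearance} for its consequences.
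Second, for the time to conflict and the braking distance with positive reaction time, we synthesize a safety filter that is always feasible strictly above these thresholds, given bounds on the speeds and accelerations of the traffic.
We also prove that strictly below them no controller can always maintain the closing speed limits.

\section{DRIVING AMONG MANY VEHICLES}
\label{sec:setup}

Consider a CAV with position ${p \in \R^n}$ and dynamics:
\begin{equation}
    \dot{p} = v, \quad \dot{v} = u.
\label{eq:system}
\end{equation}
It must give way to ${N \geq 1}$ other vehicles, called the {\em traffic}, whose positions $p_j$, velocities $v_j$ and accelerations $a_j$ it receives by connectivity.
With the Euclidean norm $|\cdot|$, let:
\begin{align*}
    x_j & = p_j - p, & r_j & = |x_j|, & e_j & = x_j/r_j, \\
    x_{jk} & = x_j - x_k, & r_{jk} & = |x_{jk}|, & e_{jk} & = x_{jk}/r_{jk}.
\end{align*}

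The CAV's safe distance is ${R>0}$, so its gaps ${d_j = r_j - R}$ must be nonnegative.
Let ${\alpha \in \K}$, that is, let ${\alpha: [0,\infty) \to [0,\infty)}$ be continuous and strictly increasing with ${\alpha(0)=0}$.
The extension ${\dot{d}_j + \alpha(d_j)}$ of the gap is:
\begin{equation}
    h_j(v) = \ip{e_j}{v_j - v} + \alpha(d_j).
\label{eq:hj}
\end{equation}
We call $v$ a {\em safe velocity} if ${h_j(v) \geq 0}$ for all $j$.
Two safety measures are of particular interest.
\begin{enumerate}[label=(\roman*)]
\item
{\em Time to conflict} at least ${T>0}$, as in~\cite{molnar2023}:
\begin{equation}
    \alpha(d) = \kappa d, \quad \kappa = 1/T.
\label{eq:TTC}
\end{equation}
\item
{\em Braking distance} with deceleration ${b>0}$ and reaction time ${T \geq 0}$, obtained by solving ${d = T\alpha + \alpha^2/(2b)}$:
\begin{equation}
    \alpha(d) = \sqrt{b^2T^2 + 2bd} - bT.
\label{eq:braking}
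\end{equation}
\end{enumerate}

The traffic ignores the CAV, but its members follow the same rule among themselves with safe distance ${\rho>0}$.
We call the traffic {\em $\rho$-safe} if for all ${j \neq k}$ we have ${r_{jk} \geq \rho}$ and:
\begin{equation}
    h_{jk} = \ip{e_{jk}}{v_j - v_k} + \alpha(r_{jk} - \rho) \geq 0.
\label{eq:hjk}
\end{equation}
Throughout, we write ${s = \rho - 2R}$ for the spare room between the balls of radius $R$ that the CAV must avoid.

\begin{table}
\caption{Clearance $\rho^*$ Required by Various Safety Measures}
\begin{center}
\begin{tabular}{c|c|c}
Function $\alpha(d)$ & ${n=1}$ & ${n \geq 2}$ \\
\hline
time to conflict~(\ref{eq:TTC}) & $2R$ & $2R$ \\
braking distance~(\ref{eq:braking}) & $2R$ & $4R$ \\
$d^q$, ${0<q<1}$ & $2R$ & ${(2+1/q)R}$ \\
${\ln(1+d)}$ or ${\tanh d}$ & $2R$ & $\infty$ \\
$d^q$, ${q>1}$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
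\label{tab:clearance}
\vspace{-3mm}
\end{table}

\section{COMPATIBILITY OF BARRIER FUNCTIONS}
\label{sec:compat}

By a {\em $\rho$-admissible configuration} we mean positions and velocities of $\rho$-safe traffic at one instant, with any $N$, together with a CAV position such that ${d_j \geq 0}$ for all $j$.

\begin{definition}
Function $\alpha$ is {\em $\rho$-compatible} if every $\rho$-admissible configuration in $\R^n$ has a safe velocity $v$.
It is so {\em with excess} ${c \geq 0}$ if one can always choose ${|v| \leq \max_j |v_j| + c}$.
The {\em clearance} $\rho^*$ is the infimum of the $\rho$ for which $\alpha$ is $\rho$-compatible, with ${\inf \emptyset = \infty}$.
\end{definition}

Increasing $\rho$ only removes configurations, so every ${\rho>\rho^*}$ is compatible.
For a velocity-controlled CAV, compatibility says exactly that the CBF constraints are feasible at all safe positions.
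Acceleration control is treated in Section~\ref{sec:filter}.

A first obstruction comes from two vehicles on opposite sides of the CAV, with gaps ${d,d' \geq 0}$ and ${d+d' \geq s}$.
If they approach each other so that ${h_{12}=0}$, then for every $v$:
\begin{equation}
    h_1(v) + h_2(v) = \alpha(d) + \alpha(d') - \alpha(d+d'-s).
\label{eq:pair}
\end{equation}
Compatibility requires this to be nonnegative.
On a line there is no other obstruction, and we get the following.
All proofs are in the Appendix.

\begin{proposition} \label{prop:line}
In any dimension, no ${\alpha \in \K}$ is $\rho$-compatible for ${\rho<2R}$.
If ${n=1}$, every concave ${\alpha \in \K}$ is $2R$-compatible.
\end{proposition}

In higher dimensions we average the constraints, following~\cite{minty1962, debrunner1964}.
Take {\em weights} ${\lambda_j \geq 0}$ with ${\sum_j \lambda_j = 1}$, and denote weighted means by bars, e.g., ${\bar{x} = \sum_j \lambda_j x_j}$.
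For any vectors $z_j$, expanding the right-hand side shows that:
\begin{equation}
    \sum_j \lambda_j \ip{x_j}{z_j} = \ip{\bar{x}}{\bar{z}} + \sum_{j<k} \lambda_j \lambda_k \ip{x_{jk}}{z_j - z_k}.
\label{eq:cov}
\end{equation}
With ${z_j = v_j}$, this gives:
\begin{multline}
    \sum_j \lambda_j r_j h_j(v) = \ip{\bar{x}}{\bar{v} - v} \\
    + \sum_{j<k} \lambda_j \lambda_k r_{jk} h_{jk} + \Phi,
\label{eq:identity}
\end{multline}
where the last term does not depend on the velocities:
\begin{equation}
    \Phi = \sum_j \lambda_j r_j \alpha(d_j) - \sum_{j<k} \lambda_j \lambda_k r_{jk} \alpha(r_{jk} - \rho).
\label{eq:Phi}
\end{equation}

\begin{lemma} \label{lem:Phi}
Consider positions with ${r_j \geq R}$ and ${r_{jk} \geq \rho}$.
\begin{enumerate}[label=(\roman*)]
\item
If ${\Phi \geq -c|\bar{x}|}$ for all such positions and all weights, then $\alpha$ is $\rho$-compatible with excess $c$.
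\item
If ${n \geq 2}$ and $\alpha$ is $\rho$-compatible, then ${\Phi \geq 0}$ for any three such positions on a line through the CAV and any positive weights with ${\bar{x}=0}$.
\end{enumerate}
\end{lemma}

Part (ii) concerns collinear points, but it needs the second dimension.
Three vehicles on a line have two independent closing speeds, whereas the vertices of an arbitrarily thin triangle have three.

\section{SAFE MOTION IN TWO AND MORE DIMENSIONS}
\label{sec:main}

We now determine which safety measures are compatible, and then use the answer for controller synthesis.

\subsection{Safe Time to Conflict}

We begin with ${\rho=2R}$, where the traffic leaves just enough room for the CAV to fit between two vehicles.

\begin{theorem} \label{theo:TTC}
Let ${n \geq 2}$ and ${\alpha \in \K}$.
\begin{enumerate}[label=(\roman*)]
\item
If $\alpha$ is $2R$-compatible, then for some ${\kappa>0}$:
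\begin{equation}
    \kappa d \leq \alpha(d) \leq \kappa (d + 2R), \quad \forall d \geq 0.
\label{eq:strip}
\end{equation}
\item
If $\alpha$ is concave and satisfies~(\ref{eq:strip}), then it is $2R$-compatible with excess $\kappa R$.
\item
Function $\alpha$ is $2R$-compatible for every ${R>0}$ if and only if it is a time to conflict~(\ref{eq:TTC}).
\end{enumerate}
\end{theorem}

Thus, when any number of balls of radius $R$ keep a safe time to conflict with each other, every point outside them has a velocity that does the same with all of them.
No other extension of the distance has this property for all radii.

\begin{example}
Take ${R=1}$, ${\rho=2}$ and the braking distance ${\alpha(d)=\sqrt{d}}$, which violates~(\ref{eq:strip}).
Let:
\begin{align*}
    x_1 & = (-1,0), & v_1 & = (0,0), \\
    x_2 & = (5,1), & v_2 & = (-2,-0.29), \\
    x_3 & = (11,-2), & v_3 & = (-2.75,2.89).
\end{align*}
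For the pairs $12$, $13$ and $23$, the values of ${-\ip{x_{jk}}{v_j-v_k}}$ are $12.29$, $38.78$ and $14.04$, while those of ${r_{jk}\alpha(r_{jk}-2)}$ exceed $12.2907$, $38.787$ and $14.55$.
Hence the traffic is $\rho$-safe.
A safe velocity ${(v_x,v_y)}$ would satisfy ${v_x \geq 0}$, ${5v_x + v_y \leq 0.034}$ and ${11v_x - 2v_y \leq -0.357}$.
The last two imply ${v_x<0}$, so none exists.
\end{example}

\subsection{Safe Braking Distance}

Next, we determine how much spare room is needed when $\alpha$ is {\em sublinear}, that is, ${\alpha(d)/d \to 0}$ as ${d \to \infty}$.
For concave $\alpha$, one scalar inequality decides compatibility for all $N$ and all ${n \geq 2}$.

\begin{theorem} \label{theo:sublinear}
Let ${n \geq 2}$, ${s = \rho-2R \geq 0}$, and let ${\alpha \in \K}$ be sublinear.
\begin{enumerate}[label=(\roman*)]
\item
If $\alpha$ is $\rho$-compatible, then ${\rho>3R}$ and:
\begin{equation}
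    (d+2R)\,\alpha(d-s) \leq (d+R)\,\alpha(d), \quad \forall d \geq s.
\label{eq:criterion}
\end{equation}
\item
If $\alpha$ is concave and satisfies~(\ref{eq:criterion}), then it is $\rho$-compatible with excess $0$.
\end{enumerate}
\end{theorem}

\begin{corollary} \label{cor:growth}
Let ${n \geq 2}$, ${0<q<1}$, and let ${\alpha \in \K}$ satisfy ${\alpha(d) = O(d^q)}$ as ${d \to \infty}$.
Then:
\begin{equation}
    \rho^* \geq (2 + 1/q) R.
\label{eq:growth}
\end{equation}
If, in addition, $\alpha$ is concave and ${\alpha(d)/d^q}$ is nondecreasing, then equality holds and $\alpha$ is $\rho^*$-compatible with excess $0$.
In particular, the braking distance~(\ref{eq:braking}) has ${\rho^* = 4R}$ for all ${b>0}$ and ${T \geq 0}$.
\end{corollary}

These results are collected in Table~\ref{tab:clearance}.
Bounded and logarithmic functions satisfy~(\ref{eq:growth}) for every ${q \in (0,1)}$, so no clearance is enough for them.
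The last row follows from~(\ref{eq:pair}) with ${d=d' \to \infty}$.

Any rule whose permitted closing speed can be removed within the gap by a deceleration $b$ has ${\alpha(d) \leq \sqrt{2bd}}$.
By Corollary~\ref{cor:growth}, every such rule needs at least twice the clearance of the time to conflict, and~(\ref{eq:braking}) is optimal among them.
The clearance is also discontinuous in $\alpha$.
For ${T>0}$,~(\ref{eq:braking}) tends to~(\ref{eq:TTC}) as ${b \to \infty}$ while $\rho^*$ stays at $4R$.
For $d^q$, it tends to $3R$ as ${q \uparrow 1}$ and drops to $2R$ at ${q=1}$.
Note that the proof of~(\ref{eq:criterion}) uses a distant vehicle, which may be fast.
Under one prescribed speed limit, less room may suffice.

The size of the vehicles is essential here.
For ${R=\rho=0}$, Lemma~\ref{lem:concave} in the Appendix, with ${G(t)=\sqrt{t}\,\alpha(\sqrt{t})}$, gives ${\Phi \geq 0}$ for every concave ${\alpha \in \K}$.
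Thus, neither point models nor single-lane models distinguish between concave safety measures.

\subsection{Safety Filters}
\label{sec:filter}

Finally, we return to the dynamics~(\ref{eq:system}).
We call the traffic {\em bounded} if its trajectories are twice continuously differentiable on ${[0,\infty)}$, with ${|v_j| \leq \vmax}$ and ${|a_j| \leq \amax}$ for some ${\vmax,\amax>0}$.
For differentiable $\alpha$, we have:
\begin{equation}
    \dot{h}_j = \ip{e_j}{a_j - u} + \frac{|v_j - v|^2 - \dot{d}_j^{\,2}}{r_j} + \alpha'(d_j) \dot{d}_j,
\label{eq:hdot}
\end{equation}
where ${\dot{d}_j = \ip{e_j}{v_j-v}}$, so the middle term is nonnegative.
Given a continuous desired controller ${\kd(t,p,v)}$, we impose the filter constraint of~\cite{molnar2023} once per vehicle, and add a constraint that limits speed and acceleration:
\begin{align}
\begin{split}
    k(t,p,v) = \underset{u \in \R^n}{\operatorname{argmin}} & \quad |u - \kd(t,p,v)|^2 \\
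    \text{s.t.} & \quad \dot{h}_j \geq -\gamma h_j, \quad j = 1,\ldots,N, \\
    & \quad |u + \gamma v| \leq \gamma V.
\end{split}
\label{eq:filter}
\end{align}

\begin{theorem} \label{theo:filter}
Let ${\alpha \in \K}$ be concave, unbounded, continuously differentiable on ${[0,\infty)}$, and $\rho_0$-compatible with excess $c$.
Let the traffic be bounded and $\rho$-safe for all ${t \geq 0}$, with ${\rho>\rho_0}$.
Then there is ${\mu>0}$, depending only on $\alpha$, $R$, $\rho_0$, $\rho$ and $\vmax$, such that the following hold whenever:
\begin{equation}
    V > \vmax + c + \mu, \quad
    \gamma > \frac{\amax + \alpha'(0)(V + \vmax)}{\mu}.
\label{eq:gains}
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item
The filter~(\ref{eq:filter}) is strictly feasible and continuous wherever ${|v| \leq V}$ and all ${d_j \geq 0}$.
\item
If initially ${|v| \leq V}$, ${d_j \geq 0}$ and ${h_j \geq 0}$ for all $j$, then the closed loop has a solution.
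Every solution extends to all ${t \geq 0}$, preserves these inequalities, and has ${|u| \leq 2\gamma V}$.
\end{enumerate}
For the time to conflict~(\ref{eq:TTC}), one may take ${\rho_0=2R}$, ${c=\kappa R}$ and ${\mu = \kappa(\rho-2R)/2}$.
\end{theorem}

Neither $N$ nor $n$ appears in~(\ref{eq:gains}).
The input bound $2\gamma V$ is an outcome of the design and is not claimed to be optimal.
Conversely, a lack of compatibility cannot be repaired by any controller, even one with unlimited input and knowledge of the future.

\begin{theorem} \label{theo:converse}
Let ${\alpha \in \K}$ be locally Lipschitz on ${(0,\infty)}$ and not $\rho$-compatible.
Then there exist bounded traffic that is $\rho$-safe for all ${t \geq 0}$, and an initial state of the CAV with ${d_j>0}$ and ${h_j \geq 0}$ for all $j$, such that every continuously differentiable trajectory $p(t)$ from this state has ${\min_j h_j<0}$ for all sufficiently small ${t>0}$.
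\end{theorem}

Hence, for ${n \geq 2}$, the threshold for keeping all constraints in every bounded $\rho$-safe traffic is $2R$ for the time to conflict and $4R$ for the braking distance with ${T>0}$.
Note that Theorem~\ref{theo:converse} asserts the violation of a closing speed limit, which voids the CBF guarantee.
It does not assert a collision.

\section*{CONCLUSION}

In this paper, we studied when vehicles that are safe with respect to each other leave a safe velocity for one more.
In two or more dimensions, the time to conflict is the only extension of the distance that needs no spare room for any vehicle size, while the braking distance needs exactly twice the minimal clearance.
For the time to conflict and the braking distance with positive reaction time, the same thresholds govern acceleration control.
We have not settled acceleration control exactly at ${\rho=\rho^*}$, nor the best clearance under prescribed speed and input limits.

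\section*{APPENDIX}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
If ${s<0}$, then~(\ref{eq:pair}) with ${d=d'=0}$ equals ${-\alpha(-s)<0}$.
Now let ${n=1}$ and ${s=0}$.
A vehicle $j$ ahead imposes ${v \leq v_j + \alpha(d_j)}$, and a vehicle $k$ behind imposes ${v \geq v_k - \alpha(d_k)}$.
A concave ${\alpha \in \K}$ is subadditive, so the upper bound exceeds the lower one by at least ${v_j - v_k + \alpha(d_j+d_k) = h_{jk} \geq 0}$.
Thus all the bounds can be met.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
(i) Fix a $\rho$-admissible configuration, and let $\mathcal{B}$ be the closed ball of radius ${\max_j|v_j|+c}$ about the origin.
Given weights, choose ${v = \bar{v} - c\bar{x}/|\bar{x}|}$, or ${v=\bar{v}}$ if ${\bar{x}=0}$.
Then ${v \in \mathcal{B}}$ and~(\ref{eq:identity}) is nonnegative.
The left-hand side of~(\ref{eq:identity}) is affine in $\lambda$ and in $v$, and both range over compact convex sets.
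By the minimax theorem, a single ${v \in \mathcal{B}}$ makes it nonnegative for all weights.
This $v$ is safe.

(ii) Let ${x_j = \xi_j e}$ with a unit vector $e$, and suppose that ${\bar{x}=0}$ and ${\Phi<0}$.
Choose a unit vector ${e' \perp e}$, and ${\eta \in \R^3}$ with ${\sum_j \lambda_j \eta_j = 0}$ that is not a multiple of $\xi$.
Replace $x_j$ by ${\xi_j e + \varepsilon \eta_j e'}$.
No distance decreases, ${\bar{x}=0}$ is preserved, and ${\Phi<0}$ persists for small ${\varepsilon>0}$.
Since $(1,1,1)$, $\xi$ and $\eta$ are linearly independent, the new points are not collinear.
Set ${v_1=0}$ and choose $v_2$ with ${h_{12}=0}$.
As $e_{13}$ and $e_{23}$ are independent, there is $v_3$ with ${h_{13}=h_{23}=0}$.
This configuration is $\rho$-admissible, and~(\ref{eq:identity}) equals ${\Phi<0}$ for every $v$.
This contradicts compatibility.
\end{proof}

We will use a standard representation.
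If $G$ is continuous, concave and nondecreasing on ${[0,\infty)}$ with ${G(0)=0}$, then:
\begin{equation}
    G(t) = G'(\infty)\, t + \int_{(0,\infty)} \min\{t,\ell\} \, \nu({\rm d}\ell),
\label{eq:mixture}
\end{equation}
with the nonnegative measure ${\nu = -G''}$.
This follows by integrating the right derivative ${G'(t) = G'(\infty) + \nu((t,\infty))}$.

\begin{proof}[Proof of Theorem~\ref{theo:TTC}]
(i) By~(\ref{eq:pair}) with ${s=0}$, $\alpha$ is subadditive.
Fekete's lemma shows that ${\kappa = \lim_{d \to \infty} \alpha(d)/d}$ exists and equals ${\inf_{d>0} \alpha(d)/d}$.
This gives the lower bound in~(\ref{eq:strip}).

For ${d,d' \geq 0}$, place three vehicles on a line through the CAV at:
\begin{equation*}
    \xi_1 = -R, \quad \xi_2 = R+d, \quad \xi_3 = 3R+d+d',
\end{equation*}
and choose positive weights with zero mean.
With ${D = d+d'+2R}$, the gaps $d_1,d_2,d_3$ are $0,d,D$.
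The values of ${r_{jk}-2R}$ for the pairs $12$, $13$, $23$ are $d,D,d'$.
Therefore:
\begin{multline*}
    \Phi = \lambda_2 (\xi_2 - \lambda_1 r_{12}) \alpha(d)
    + \lambda_3 (\xi_3 - \lambda_1 r_{13}) \alpha(D) \\
    - \lambda_2 \lambda_3 r_{23} \alpha(d').
\end{multline*}
Zero mean implies ${\xi_j = \sum_k \lambda_k (\xi_j - \xi_k)}$, so ${\xi_2 = \lambda_1 r_{12} - \lambda_3 r_{23}}$ and ${\xi_3 = \lambda_1 r_{13} + \lambda_2 r_{23}}$.
Hence:
\begin{equation*}
    \Phi = \lambda_2 \lambda_3 r_{23} \big( \alpha(D) - \alpha(d) - \alpha(d') \big).
\end{equation*}
Lemma~\ref{lem:Phi}(ii) yields ${\alpha(d+d'+2R) \geq \alpha(d) + \alpha(d')}$.
By induction, ${\alpha(m(d+2R)) \geq m\alpha(d)}$ for all integers ${m \geq 0}$.
Dividing by $m$ and letting ${m \to \infty}$ gives the upper bound in~(\ref{eq:strip}), which also forces ${\kappa>0}$.

(ii) Fix a pair of vehicles, labeled so that ${r_j \leq r_k}$.
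Let ${d_{jk} = r_{jk}-2R}$, ${c_j = \ip{e_{jk}}{e_j}}$ and ${c_k = \ip{e_{kj}}{e_k}}$.
We claim that:
\begin{equation}
    \alpha(d_{jk}) \leq c_j \alpha(d_j) + c_k \alpha(d_k).
\label{eq:triangle}
\end{equation}
Put ${\omega = 2 - c_j - c_k \geq 0}$.
From ${r_{jk} = c_j r_j + c_k r_k}$ we get:
\begin{equation}
    d_{jk} = c_j d_j + c_k d_k - R\omega.
\label{eq:gaps}
\end{equation}
Moreover, ${r_{jk}(c_k \pm c_j) = (r_k \pm r_j)(1 \mp \ip{e_j}{e_k}) \geq 0}$, so ${c_k \geq |c_j|}$.
For every ${\ell>0}$ it follows that:
\begin{equation}
    \min\{d_{jk},\ell\} \leq c_j \min\{d_j,\ell\} + c_k \min\{d_k,\ell\} + \frac{\ell\omega}{2}.
\label{eq:truncated}
\end{equation}
Indeed, if ${d_k \leq \ell}$, then also ${d_j \leq \ell}$ and~(\ref{eq:gaps}) applies.
If ${d_k>\ell}$, the right-hand side equals:
\begin{equation*}
    \ell + c_k \frac{\ell}{2} + c_j \Big( \min\{d_j,\ell\} - \frac{\ell}{2} \Big)
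    \geq \ell + (c_k - |c_j|) \frac{\ell}{2} \geq \ell.
\end{equation*}
The function ${\beta(d) = \alpha(d) - \kappa d}$ is concave with values in ${[0,2\kappa R]}$, hence nondecreasing.
Its representation~(\ref{eq:mixture}) has no linear term, and ${\int \ell \, \nu({\rm d}\ell) = \sup\beta \leq 2\kappa R}$.
Integrating~(\ref{eq:truncated}) against $\nu$ gives:
\begin{equation*}
    \beta(d_{jk}) \leq c_j \beta(d_j) + c_k \beta(d_k) + \kappa R \omega.
\end{equation*}
Adding $\kappa$ times~(\ref{eq:gaps}) proves~(\ref{eq:triangle}).

Now set ${z_j = \alpha(d_j) e_j}$.
Then ${\ip{x_j}{z_j} = r_j\alpha(d_j)}$, and~(\ref{eq:triangle}) states that ${r_{jk} \alpha(d_{jk}) \leq \ip{x_{jk}}{z_j - z_k}}$.
By~(\ref{eq:cov}), ${\Phi \geq \ip{\bar{x}}{\bar{z}}}$.
Since ${|z_j - \kappa x_j| = |\beta(d_j) - \kappa R| \leq \kappa R}$, we obtain:
\begin{equation*}
    \Phi \geq \kappa |\bar{x}|^2 - \kappa R |\bar{x}| \geq -\kappa R |\bar{x}|,
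\end{equation*}
and Lemma~\ref{lem:Phi}(i) applies.

(iii) Linear functions are covered by (ii).
Conversely, the constant in~(\ref{eq:strip}) is ${\lim_{d \to \infty} \alpha(d)/d}$, which does not depend on $R$.
Letting ${R \to 0}$ gives ${\alpha(d)=\kappa d}$.
\end{proof}

The next inequality is of the kind used to extend maps with a prescribed modulus of continuity~\cite{grunbaum1968}.
We include a proof for completeness.

\begin{lemma} \label{lem:concave}
For $G$ as in~(\ref{eq:mixture}), any ${y_j \in \R^n}$ and any weights:
\begin{equation*}
    \sum_{j<k} \lambda_j \lambda_k G\big(|y_j - y_k|^2\big) \leq \sum_j \lambda_j G\big(|y_j|^2\big).
\end{equation*}
\end{lemma}

\begin{proof}
For an index set $J$, the sum of ${\lambda_j \lambda_k |y_j-y_k|^2}$ over the pairs ${j<k}$ in $J$ equals:
\begin{equation*}
    \sum_{k \in J} \lambda_k \sum_{j \in J} \lambda_j |y_j|^2 - \Big| \sum_{j \in J} \lambda_j y_j \Big|^2 \leq \sum_{j \in J} \lambda_j |y_j|^2.
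\end{equation*}
Taking all indices settles ${G(t)=t}$.
For ${G(t) = \min\{t,\ell\}}$, use this bound with ${J = \{j: |y_j|^2<\ell\}}$.
The pairs not contained in $J$ contribute at most ${\ell \sum_{j \notin J} \lambda_j}$, and the two bounds add up to the claimed one.
The general case follows from~(\ref{eq:mixture}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sublinear}]
(i) Fix ${d \geq s}$ and ${0<\theta<R/(d+2R)}$, and let ${\zeta = R - \theta(d+2R) > 0}$.
Place three vehicles on a line through the CAV at ${\xi_1=-R}$, ${\xi_2=R+d}$ and ${\xi_3 = L \geq R+d+\rho}$, with weights:
\begin{equation*}
    \lambda_1 = \frac{(1-\theta)L}{L+\zeta}, \quad
    \lambda_2 = \frac{\theta L}{L+\zeta}, \quad
    \lambda_3 = \frac{\zeta}{L+\zeta}.
\end{equation*}
The mean is zero, so ${\lambda_1 r_{13} + \lambda_2 r_{23} = L}$.
As ${r_{13} \geq r_{23} = L-R-d}$ and ${\lambda_3 L \leq \zeta}$, the terms of $\Phi$ that involve the third vehicle add up to at most:
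\begin{equation*}
    \zeta \big( \alpha(L-R) - \alpha(L-R-d-\rho) \big).
\end{equation*}
This tends to zero along some sequence ${L \to \infty}$.
Otherwise, summing the increments of $\alpha$ over steps of length ${d+\rho}$ would contradict sublinearity.
Along this sequence, Lemma~\ref{lem:Phi}(ii) gives in the limit:
\begin{equation*}
    0 \leq \theta (d+R) \alpha(d) - \theta(1-\theta)(d+2R)\alpha(d-s).
\end{equation*}
Dividing by $\theta$ and letting ${\theta \to 0}$ proves~(\ref{eq:criterion}).

If ${s \leq R}$, then~(\ref{eq:criterion}) implies ${f(d-R) \leq f(d)}$ for ${d \geq R}$, where ${f(d) = \alpha(d)/(d+2R)}$.
Then ${f(mR) \geq f(R)>0}$ for all integers ${m \geq 1}$, contrary to sublinearity.
Thus ${\rho>3R}$.

(ii) Let ${F(d) = (d+R)\alpha(d)}$ and ${y_j = x_j - R e_j}$.
Then ${r_j \alpha(d_j) = F(|y_j|)}$ and ${r_{jk} - 2R \leq |y_j - y_k|}$.
Condition~(\ref{eq:criterion}) at ${d = r_{jk}-2R \geq s}$ gives:
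\begin{equation*}
    r_{jk} \alpha(r_{jk} - \rho) \leq F(r_{jk} - 2R) \leq F(|y_j - y_k|).
\end{equation*}
The right derivative of ${G(t) = F(\sqrt{t})}$ at ${t=d^2>0}$ is:
\begin{equation*}
    \frac{1}{2} \bigg( \frac{\alpha(d)}{d} + \Big( 1 + \frac{R}{d} \Big) \alpha'(d) \bigg).
\end{equation*}
It is nonnegative and nonincreasing because ${\alpha \in \K}$ is concave.
Lemma~\ref{lem:concave} therefore gives ${\Phi \geq 0}$ for all weights, and Lemma~\ref{lem:Phi}(i) applies with ${c=0}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
If $\alpha$ is $\rho$-compatible, Proposition~\ref{prop:line} and Theorem~\ref{theo:sublinear} give ${s>R}$ and~(\ref{eq:criterion}).
Applying~(\ref{eq:criterion}) at ${d = 2s, \ldots, ms}$ yields:
\begin{equation*}
    \alpha(ms) \geq \alpha(s) \prod_{i=2}^m \Big( 1 + \frac{R}{is+R} \Big).
\end{equation*}
The logarithm of the product is ${(R/s)\ln m + O(1)}$.
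Hence ${R/s \leq q}$, which proves~(\ref{eq:growth}).
Under the additional assumptions, take ${s=R/q}$.
For ${d \geq s}$, Bernoulli's inequality gives:
\begin{equation*}
    \frac{\alpha(d-s)}{\alpha(d)} \leq \Big( 1 - \frac{s}{d} \Big)^q \leq 1 - \frac{R}{d} \leq \frac{d+R}{d+2R},
\end{equation*}
so Theorem~\ref{theo:sublinear}(ii) applies.
Finally,~(\ref{eq:braking}) is concave, and:
\begin{equation*}
    \frac{\alpha(d)}{\sqrt{d}} = \frac{2b}{\sqrt{2b + b^2T^2/d} + bT/\sqrt{d}}
\end{equation*}
is bounded and nondecreasing, so we may take ${q=1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:filter}]
We first show that whenever all ${d_j \geq 0}$, there is a velocity $v^*$ with:
\begin{equation}
    h_j(v^*) \geq \mu \ \ \forall j, \quad |v^*| \leq \vmax + c + \mu.
\label{eq:margin}
\end{equation}
Define:
\begin{equation*}
    \theta = \sup_{d \geq 0} \frac{\min\{\alpha(d), 2\vmax\}}{\alpha(d + \rho - \rho_0)}, \quad
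    \mu = \frac{1-\theta}{2}\, \alpha\Big(\frac{s}{2}\Big).
\end{equation*}
The ratio is continuous, less than one, and tends to zero at infinity, so ${0<\theta<1}$.
By Proposition~\ref{prop:line}, ${s>0}$, hence ${\mu>0}$.
The closing speed of vehicles $j$ and $k$ is at most ${\min\{\alpha(r_{jk}-\rho), 2\vmax\} \leq \theta \alpha(r_{jk}-\rho_0)}$.
Thus the velocities $v_j/\theta$ form a $\rho_0$-admissible configuration.
Take a safe velocity for it with excess $c$, and multiply it by $\theta$.
The result $v'$ satisfies ${|v'| \leq \vmax+c}$ and, for the actual traffic, ${h_j(v') \geq (1-\theta)\alpha(d_j)}$.
Let $i$ be a nearest vehicle.
For ${j \neq i}$ we have ${2d_j \geq d_i + d_j \geq s}$, so ${h_j(v') \geq 2\mu}$.
Then ${v^* = v' - \mu e_i}$ satisfies~(\ref{eq:margin}).

For~(\ref{eq:TTC}) we argue directly, with $\rho/2$ in place of $R$.
Let ${z_j = \kappa(x_j - \rho e_j/2)}$.
Then ${\ip{x_j}{z_j} = \kappa r_j(r_j - \rho/2)}$ and ${\ip{x_{jk}}{z_j - z_k} \geq \kappa r_{jk}(r_{jk}-\rho)}$.
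By~(\ref{eq:cov}), the corresponding $\Phi$ is at least ${\ip{\bar{x}}{\bar{z}} \geq -\kappa\rho|\bar{x}|/2}$.
The proof of Lemma~\ref{lem:Phi}(i) does not use the sign of the gaps.
It provides $v^*$ with ${|v^*| \leq \vmax + \kappa\rho/2}$ and ${\ip{e_j}{v_j - v^*} + \kappa(r_j - \rho/2) \geq 0}$.
This is~(\ref{eq:margin}) with ${c=\kappa R}$ and ${\mu = \kappa s/2}$.

(i) Take ${u = \gamma(v^* - v)}$.
Then ${|u + \gamma v| < \gamma V}$ and ${-\ip{e_j}{u} = \gamma(h_j(v^*) - h_j(v))}$.
Since ${0 \leq \alpha' \leq \alpha'(0)}$ and ${|\dot{d}_j| \leq V + \vmax}$,~(\ref{eq:hdot}) and~(\ref{eq:gains}) give:
\begin{equation*}
    \dot{h}_j + \gamma h_j \geq \gamma\mu - \amax - \alpha'(0)(V+\vmax) > 0.
\end{equation*}
This proves strict feasibility.
Extend $\alpha$ by ${\alpha'(0)d}$ for ${d<0}$.
The set $\Omega$ of points ${(t,p,v)}$ where all ${r_j>0}$ and~(\ref{eq:filter}) is strictly feasible is open in ${[0,\infty) \times \R^{2n}}$.
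The constraints are jointly continuous and convex in $u$, and they confine $u$ to a ball.
Hence the feasible set varies continuously on $\Omega$, and the unique minimizer is continuous by Berge's maximum theorem.

(ii) Peano's theorem gives a local solution in $\Omega$.
Along any solution, ${\dot{h}_j \geq -\gamma h_j}$ preserves ${h_j \geq 0}$.
Then ${\dot{d}_j \geq -\alpha(d_j)}$, which is positive whenever ${d_j<0}$, so ${d_j \geq 0}$ is preserved as well.
The last constraint in~(\ref{eq:filter}) gives ${|v(t)| \leq {\rm e}^{-\gamma t}|v(0)| + (1-{\rm e}^{-\gamma t})V \leq V}$, and then ${|u| \leq 2\gamma V}$.
By (i), the solution stays in a compact subset of $\Omega$ on bounded time intervals, so it extends to all ${t \geq 0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:converse}]
Take a $\rho$-admissible configuration without a safe velocity, and denote its traffic velocities by $w_j$.
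Let $\Lambda$ be the compact set of weights with ${\bar{x}=0}$, and for ${\sigma \in [0,1]}$ let:
\begin{equation*}
    M(\sigma) = \inf_{\lambda \in \Lambda} \sum_j \lambda_j \big( \sigma \ip{x_j}{w_j} + r_j \alpha(d_j) \big).
\end{equation*}
By Farkas' lemma, the traffic velocities $\sigma w_j$ admit a safe velocity if and only if ${M(\sigma) \geq 0}$.
Thus ${\Lambda \neq \emptyset}$ and ${M(1)<0}$.
A slight dilation of all $x_j$ preserves $\Lambda$, admissibility and ${M(1)<0}$.
So we may assume ${d_j>0}$ and ${r_{jk}>\rho}$.
Then ${M(0)>0}$, and by continuity ${M(\sigma)=0}$ for some ${\sigma \in (0,1)}$.
For this $\sigma$, fix a minimizer $\lambda$ and a safe velocity $v(0)$.
Note that ${S = \sum_j \lambda_j \ip{x_j}{w_j} < 0}$.

Let the traffic move according to ${p_j(t) = p_j(0) + \varphi(t) w_j}$, where ${\varphi(0)=0}$.
We take $\dot{\varphi}$ smooth, with values in ${[0,(1+\sigma)/2]}$, zero for ${t \geq \varepsilon}$, and with ${\dot{\varphi}(0)=\sigma}$ and ${\ddot{\varphi}(0)=K}$.
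Such a function exists for any ${\varepsilon,K>0}$, and the traffic is bounded.
At the initial positions, each of these values of $\dot{\varphi}$ gives ${h_{jk} \geq (1-\sigma)\alpha(r_{jk}-\rho)/2>0}$.
Since ${0 \leq \varphi \leq \varepsilon}$, the traffic is $\rho$-safe for all time once $\varepsilon$ is small, regardless of $K$.

Along a continuously differentiable trajectory of the CAV, consider ${H = \sum_j \lambda_j r_j h_j}$, that is:
\begin{equation*}
    H = \dot{\varphi} \sum_j \lambda_j \ip{x_j}{w_j} - \ip{\bar{x}}{v} + \sum_j \lambda_j r_j \alpha(d_j).
\end{equation*}
We have ${H(0)=0}$ and ${\bar{x}(0)=0}$.
For small $t$, ${|v(t)| \leq |v(0)|+1}$, and so ${|x_j(t) - x_j(0)| \leq (|w_j| + |v(0)| + 1)t}$.
As $\alpha$ is Lipschitz near each ${d_j(0)>0}$, there is a constant $C$, independent of $K$ and of the trajectory, such that for small $t$:
\begin{equation*}
    H(t) \leq (\dot{\varphi}(t) - \sigma) S + Ct = (KS + C)t + o(t).
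\end{equation*}
Choose ${K > C/|S|}$.
Then ${H(t)<0}$ for all sufficiently small ${t>0}$, so some $h_j$ is negative.
\end{proof}

\end{document}
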